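\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{Lower Bounds for Computing Whittle's Index of a Weakly Correlated Two-State Arm with Random Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing Whittle's index of one constrained restless arm. The arm has two hidden states, binary feedback and random outages, during which its belief keeps evolving. Fix a rational discount factor, rational availability probabilities in $(0,1)$, and a positive rational transition matrix with correlation $0<|\delta|<1/3$. For outages of fixed length, assume $\delta>0$. We show that computing the index to $b$ bits, given the two success probabilities and the belief, is \#P-hard. Under the randomized exponential time hypothesis it cannot be done in time $2^{o(b/\log^3 b)}$. These bounds hold at beliefs at least as favourable as the stationary one, where time $2^b\,\mathrm{poly}(b)$ suffices.

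For $\delta>0$ we also prove, unconditionally, that a belief grid with affine interpolation can need $\epsilon^{-\Omega(1)}$ points to represent the value function within $\epsilon$. In the hard instances, the two success probabilities differ by a power of the required accuracy. The outages cause the difficulty. Without them, for $0<\delta<1/3$ and transition odds ratio at most $9$, the index at such beliefs is computable in time polynomial in $b$.
\end{abstract}

\section{Introduction}
In a restless multi-armed bandit, a decision maker shares a few plays among many arms whose states change whether or not they are played. Sensor scheduling in a cyber-physical system is a typical example. A controller polls sensors over channels that it cannot observe, learns from acknowledgements, and finds from time to time that a sensor is down. Whittle's policy \cite{Whittle} handles such systems by computing one number, the index, for each arm separately. Its appeal rests on the single-arm problem being easy. We ask how easy that problem is when the arm has outages.

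\subsection{Constrained restless bandits}
Kaza, Meshram, Mehta and Merchant \cite{Kaza} study hidden two-state arms that cannot be played while unavailable. Let $\delta=p_{00}-p_{10}$ be the correlation of the hidden chain. When rewards equal success probabilities, their threshold and indexability theorems cover $0<\delta<1/5$ and $-1/3<\delta<0$.

They compute the index by combining subsidy updates with value iteration on a belief grid $G$. For accuracy $\epsilon$ and discount factor $\beta$, they conjecture a sample complexity of order $|G|\log|G|/((1-\beta)^4\epsilon^2)$. They also note that, on a given grid, value iteration depends on $\epsilon$ only through $\log(1/\epsilon)$.

This leaves two questions. Can a better algorithm make the whole computation polynomial in $\log(1/\epsilon)$? How large must the grid be? A weakly correlated arm forgets its past quickly, so one might expect a fast algorithm and a small grid.

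\subsection{Related work}
The PSPACE-hardness theorem of Papadimitriou and Tsitsiklis \cite{PT} uses a growing number of arms and says nothing about the index of one arm. For an indexable, fully observed arm with finitely many states, a cubic number of arithmetic operations gives all indices \cite{Nino}. For an always available two-state arm whose state is revealed by a play, Liu and Zhao \cite{LZ} give a closed form. Structural results and approximate indices under noisy feedback appear in \cite{Meshram,LWZ}. The lower bound in \cite[Lemma 5]{Kaza} counts the work of value iteration on a given grid. We know of no published lower bound for the index of a constrained arm that applies to all algorithms.

Two results on automata are close in spirit. Bell and Semukhin \cite{BS} prove NP-hardness of exact reachability and emptiness problems for probabilistic automata with fixed matrices, of dimensions from $9$ to $40$. Chen and Kiefer \cite{CK} relate the distance between labelled Markov chains to Bernoulli convolutions. Their hardness results use a growing number of states.

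Our construction uses expansions of numbers with three digits $\{0,1,u\}$. Coincidences among such expansions in base three, and their relation to tilings, were studied by Kenyon \cite{Kenyon}. We also use the stopping argument of Gittins \cite{Gittins}, Bene\v{s} networks \cite{Benes} and Sidon sets \cite{ET}.

\subsection{Contributions}
The discount factor, transition matrix and availability model are fixed and rational. Only the two success probabilities and the belief vary. In the first two results, all availability probabilities lie in $(0,1)$ and the belief evolves naturally during outages.

\begin{enumerate}
\item Computing $b$ bits of the index is \#P-hard, and under the randomized exponential time hypothesis it cannot be done in time $2^{o(b/\log^3b)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor}). For stochastic availability this holds whenever $0<|\delta|<1/3$, which contains the whole range above. For semi-deterministic availability it holds for $0<\delta<1/3$.
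\item For $0<\delta<1/3$, a piecewise affine approximation of the value function can need $\epsilon^{-\Omega(1)}$ pieces (Theorem~\ref{thm:grid}). No complexity assumption is used.
\item Let $0<\delta<1/3$ and $p_{00}p_{11}\le 9p_{01}p_{10}$. Both lower bounds disappear if the outages are removed, at beliefs at least as favourable as the stationary one (Theorem~\ref{thm:easy}).
\end{enumerate}

Thus an arbitrarily small outage probability can turn a polynomial-time problem into a \#P-hard one. The reason is that one success can move the belief by the same amount as a prescribed pattern of outages. Counting the histories that lead to a given belief then becomes a packing problem.

Section~\ref{sec:model} gives the model. Section~\ref{sec:single} expresses a count of histories through the index. Section~\ref{sec:complexity} proves hardness, and Section~\ref{sec:grid} treats grids and arms without outages. The lemmas are proved in the Appendix.

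\section{Model Description and Preliminaries}
\label{sec:model}
The arm has a hidden state in $\{0,1\}$, with transition probabilities $p_{ij}\in(0,1)$ that do not depend on the action. Slots are numbered from $0$. The belief $x$ is the probability of the good state $1$, so $x=1-\pi$ in the notation of \cite{Kaza}. Put
\[
\delta=p_{00}-p_{10},\qquad g=\frac{p_{01}}{p_{01}+p_{10}},\qquad \gamma(x)=g+\delta(x-g).
\]
Here $g$ is the stationary belief and $\gamma$ is the update without feedback. We assume $0<|\delta|<1/3$ throughout.

A play in state $i$ succeeds with probability $\rho_i$, where $0<\rho_0<\rho_1<1$. As in \cite{Kaza}, $\rho_i$ is also the reward. Write $\sigma=\rho_1-\rho_0$ and $\rho(x)=\rho_0+\sigma x$. The posteriors after a success and a failure are
\begin{equation}
B_1(x)=x+\frac{\sigma x(1-x)}{\rho(x)},\qquad B_0(x)=x-\frac{\sigma x(1-x)}{1-\rho(x)}.
\label{eq:bayes}
\end{equation}
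Both are strictly increasing. The next belief is $\Gamma_i(x)=\gamma(B_i(x))$.

\subsection{Availability models}
Let $Y_t=1$ if the arm is available in slot $t$, and $Y_t=0$ otherwise. Availability is observed. Given the action, its transitions are independent of the hidden state and the feedback. An available arm stays available with probability $\theta^1_1$ if played and $\theta^0_1$ if not.

\subsubsection{Stochastic}
An unavailable arm becomes available in the next slot with probability $\theta^0_0$. In this model we call each unavailable slot an \emph{outage} and put $T_0=1$.

\subsubsection{Semi-deterministic}
An outage lasts exactly $T_0$ slots and is followed by an available slot.

In an unavailable slot the belief is updated by $\gamma$. The alternative rule in \cite{Kaza}, which resets the belief to $g$, is considered only where stated. We say that the arm has \emph{random outages} if all its availability probabilities lie in $(0,1)$.

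\subsection{Problem formulation}
Up to the constant $w/(1-\beta)$, a subsidy $w$ for every slot without a play is the same as a charge $w$ for every play. For a policy $\phi$ started in an available slot with belief $x$, let $R^\phi(x)$ and $N^\phi(x)$ be the expected discounted reward and number of plays. The value function is $V_w=\sup_\phi(R^\phi-wN^\phi)\ge0$.

Let $\Delta_1$ and $\Delta_0$ be the times to the next available slot after playing and after not playing. Then $V_w=\max\{Q_0,Q_1\}$, where
\[
Q_0(x)=\E\big[\beta^{\Delta_0}V_w(\gamma^{\Delta_0}(x))\big],\qquad
Q_1(x)=\rho(x)-w+\E\big[\beta^{\Delta_1}V_w(\gamma^{\Delta_1}(B_Z(x)))\big]
\]
and $Z\in\{0,1\}$ is the feedback. Whittle's index is $W(x)=\inf\{w:Q_0(x)\ge Q_1(x)\}$.

An \emph{environment} consists of $\beta\in(0,1)$, the transition matrix and the availability model, all with rational parameters. It is fixed, and implied constants may depend on it.

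\begin{definition}[Index problem]
The input is an integer $b$ in unary and rationals $\rho_0,\rho_1$ and $x\ge g$ of at most $b$ bits each. The output is $W(x)$ within $2^{-b}$.
\end{definition}

Lower bounds for this problem also hold when all beliefs are allowed.

\section{Constrained Restless Single Armed Bandit}
\label{sec:single}
\subsection{Structural results}
Let $\phi_x$ be the policy that plays in slot $0$, and afterwards plays exactly when the arm is available and its belief exceeds $x$.

\begin{lemma}
\label{lem:ratio}
Let $x\ge g$. Then
\[
W(x)=\sup_{\phi:\,N^\phi(x)>0}\frac{R^\phi(x)}{N^\phi(x)}=\frac{R^{\phi_x}(x)}{N^{\phi_x}(x)}.
\]
For $w=W(x)$, playing is optimal at beliefs $y\ge x$ and not playing is optimal at beliefs $y\le x$. At $x$, the only optimal action is to play if $w<W(x)$, and not to play if $w>W(x)$. All of this also holds under the reset rule.
\end{lemma}

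The proof is in Appendix~\ref{app:ratio}. It does not rely on the indexability theorem of \cite{Kaza}. The next lemma reduces negative correlation to positive correlation.

\begin{lemma}
\label{lem:negative}
Consider a stochastic environment with random outages and $\delta<0$. There is a stochastic environment with random outages, discount factor $\beta^2$, correlation $\delta^2$ and the same $g$, with the following property. For all $\rho_0,\rho_1$, the two indices agree at every $x\ge g$ satisfying $B_0(x)\ge2g-x$.
\end{lemma}

The proof is in Appendix~\ref{app:negative}. From now on $\delta>0$ unless stated otherwise.

\subsection{Weak feedback}
A \emph{stopping rule} plays in every available slot before a stopping time $\tau\ge1$ and never afterwards. The time $\tau$ is an available slot or is infinite. We regard it as a function of the observed successes, failures and availabilities. For $x\ge g$ the policy $\phi_x$ is a stopping rule, because $\gamma$ maps $[0,x]$ into itself. Hence $W(x)=\max_\tau R^\tau(x)/N^\tau(x)$.

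For small $\sigma$ the updates \eqref{eq:bayes} are nearly translations. This leads to the following \emph{linear arm} with parameter $p$. It has the same availability model, and plays succeed independently with probability $p$. Its state follows
\begin{equation}
v_{t+1}=\delta(v_t+d_t),\qquad
d_t=\begin{cases}0&\text{for a failure},\\ 1&\text{for an unavailable slot},\\ 1/p&\text{for a success}.\end{cases}
\label{eq:linear}
\end{equation}
For a stopping rule $\tau$ and $v_0=v$, define
\[
\bar R^\tau(v)=\E\sum_{t<\tau}\beta^tY_tv_t,\qquad
\bar N^\tau=\E\sum_{t<\tau}\beta^tY_t,\qquad
\bar M^\tau=\E\sum_{t<\tau}(\beta\delta)^tY_t,
\]
\[
\Phi(v)=\sup_\tau\frac{\bar R^\tau(v)}{\bar N^\tau},\qquad
H_\lambda(v)=\sup_\tau\big(\bar R^\tau(v)-\lambda\bar N^\tau\big).
\]
The function $\bar R^\tau$ is affine with slope $\bar M^\tau$, so $\Phi$ and $H_\lambda$ are convex. We call $\bar M^\tau/\bar N^\tau\in[1-\beta,1]$ the \emph{slope} of $\tau$.

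To compare the two arms, put
\begin{equation}
\begin{gathered}
\rho_0=p-\sigma g,\qquad \rho_1=p+\sigma(1-g),\\
\kappa=\frac{\sigma g(1-g)}{1-p},\qquad \bar v=\frac{\delta}{1-\delta},\qquad x(v)=g+\kappa(v-\bar v).
\end{gathered}
\label{eq:scale}
\end{equation}

\begin{lemma}
\label{lem:linear}
Fix $p_0>0$. As $\sigma\to0$, uniformly in $p\in[p_0,1/2]$, $v\in[\bar v,1/p]$ and $\tau$,
\[
N^\tau(x(v))=\bar N^\tau+O(\sigma),\qquad
(R^\tau-pN^\tau)(x(v))=\sigma\kappa\big(\bar R^\tau(v)-\bar v\bar N^\tau+O(\sigma)\big).
\]
Consequently $W(x(v))=p+\sigma\kappa\big(\Phi(v)-\bar v+O(\sigma)\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}.

\subsection{Corners of the index}
Let $\tau_z^+$ stop in the first available slot $t\ge1$ with $v_t\le z$. Let $\tau_z^-$ stop in the first such slot with $v_t<z$. The two rules differ only on histories that hit $z$ exactly.

\begin{definition}[Loop]
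A loop at $z$ is a word of successes, failures and unavailable slots, of some length $\ell\ge1$, with these properties. It starts with a play and has positive probability of occurring and being followed by an available slot. From $v_0=z$ it gives $v_\ell=z$, and $v_t>z$ in every available slot $0<t<\ell$.
\end{definition}

The probability of a loop includes the event that slot $\ell$ is available.

\begin{lemma}
\label{lem:corner}
Let $\lambda=\Phi(z)$, and let $s_\pm$ be the slopes of $\tau_z^\pm$ started from $z$.
\begin{enumerate}
\item From every initial state $v$, both rules $\tau_z^\pm$ attain $H_\lambda(v)$. From $z$, both attain $\Phi(z)$.
\item If all loops at $z$ have length $L$ and their total probability is $P$, then
\begin{equation}
\beta^LP=\frac{s_+-s_-}{s_+-\delta^Ls_-}.
\label{eq:corner}
\end{equation}
The denominator is at least $(1-\beta)(1-\delta)$.
\item Let $K$ be a common denominator of $z$ and all states reachable from $z$ within $T$ slots. For $0<h<1/K$,
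\[
\frac{\Phi(z\pm h)-\Phi(z)}{\pm h}=s_\pm+O(\beta^T).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:corner}. Three values of the index therefore reveal the total probability of the loops. It remains to make the loops hard to count.

\section{Complexity Results}
\label{sec:complexity}
\subsection{A packing problem}
\begin{definition}[Packing instance]
An instance of size $U$ consists of finite sets $F\ne\emptyset$ and $S$ of nonnegative integers, and capacities $C:F+S\to\{1,2\}$. We require that $F\cup(F+S)\subset[0,U)$, and that no integer has more than two representations $f+s$. For $I\subset F$, let $c_I(i)$ be the number of pairs $(f,s)\in I\times S$ with $f+s=i$. The set $I$ is a \emph{solution} if $C(i)-c_I(i)\in\{0,1\}$ for all $i\in F+S$.
\end{definition}

\begin{lemma}
\label{lem:packing}
Let $n\ge4$ be a power of two. Given a graph with $n/2$ edges and no isolated vertices, one can construct in polynomial time a packing instance of size $U=O(n\log^3n)$ whose solutions are in bijection with the independent sets of the graph. All solutions have cardinality $n(2\log_2n-1)$. The set $S$ and the size $U$ depend only on $n$.
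\end{lemma}

The proof is in Appendix~\ref{app:packing}.

\subsection{Encoding a packing instance in an arm}
We write the tile $S$ in the digits of $1/p$, and the capacities in the digits of the state $z$. Since $\delta<1/3$, we can fix an integer $r\ge T_0$ with $2\delta+3\delta^r<1-\delta$. Put
\[
k=2r,\qquad \Lambda=2k(U+1),\qquad L=10\Lambda.
\]
By increasing $U$ to a constant if necessary, we may assume
\begin{equation}
2\delta+3\delta^r+\Lambda\delta^\Lambda<1-\delta.
\label{eq:small}
\end{equation}
Define
\[
\hat S=\{0,\Lambda\}\cup(3\Lambda+2kS),\qquad \hat f=6\Lambda+r+2kf,\qquad \hat F=\{\hat f:f\in F\}.
\]
Define $\hat C$ on $\{1,\dots,L\}$ as follows. It equals $1$ on $\hat F$, on $\hat F+\Lambda$ and at $L-r$. It equals $C(i)$ at $9\Lambda+r+2ki$, for $i\in F+S$. Elsewhere it is zero. These locations are distinct, and all are congruent to $r$ modulo $k$. They lie in blocks $6$, $7$ and $9$, where block $j$ is $[j\Lambda,(j+1)\Lambda)$.

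Let $\hat c_I(i)$ count the pairs $(f,s)\in I\times\hat S$ with $\hat f+s=i$. Then $I$ is a solution if and only if $\hat C-\hat c_I$ takes only the values $0$ and $1$.

Put $a=1+\delta+\dots+\delta^{T_0-1}$ and $A=\sum_{s\in\hat S}\delta^s$, and choose
\begin{equation}
\frac1p=a\delta^{-k}A,\qquad v_*=\frac{aA}{1-\delta^k},\qquad
\zeta=\frac{a}{1-\delta^L}\sum_{i=1}^L\hat C(i)\delta^i,\qquad z=v_*+\zeta.
\label{eq:param}
\end{equation}
The rationals $p$ and $z$ have $O(L)$ bits. From $1\le a<3/2$ and $1<A<2$ we get
\begin{equation}
\delta^k/3<p<1/9,\qquad 0<\zeta<\delta^{5\Lambda},\qquad 1<v_*<z<1/(2p).
\label{eq:range}
\end{equation}

We number the \emph{positions} of a word backwards, so that position $1$ is its last slot. By \eqref{eq:linear}, the digit in position $i$ enters the final state with weight $\delta^i$. For a solution $I$, let $\omega_I$ be the word of length $L$ with
\begin{itemize}
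\item successes in positions $k,2k,\dots,L$, which we call \emph{markers};
\item a success in position $\hat f+k$ for each $f\in I$;
\item an outage in positions $i,\dots,i+T_0-1$ for each $i$ with $\hat C(i)-\hat c_I(i)=1$;
\item failures in all other positions.
\end{itemize}
A success in position $j+k$ contributes $a\sum_{s\in\hat S}\delta^{j+s}$. This is exactly the contribution of one outage at each point of $j+\hat S$.

\begin{lemma}
\label{lem:loops}
The words $\omega_I$ are well defined and distinct, and they are exactly the loops at $z$. The probability of $\omega_I$ depends on $I$ only through $|I|$. It is computable in time polynomial in $L$ and is at least $2^{-O(L)}$.
\end{lemma}

The proof is in Appendix~\ref{app:loops}. Its main task is to exclude every other loop, of any length.

\subsection{Hardness of computing Whittle's index}
\begin{theorem}
\label{thm:main}
Fix an environment with random outages that is either stochastic with $0<|\delta|<1/3$, or semi-deterministic with $0<\delta<1/3$. For each power of two $n\ge4$, one can compute in time polynomial in $n$ an integer $b=O(n\log^3n)$ and success probabilities $\rho_0,\rho_1$ with the following property. The independent sets of any graph with $n/2$ edges and no isolated vertices can be counted in polynomial time, using three calls to the index problem with these $b,\rho_0,\rho_1$.
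\end{theorem}

\begin{IEEEproof}
First let $\delta>0$. Apply Lemma~\ref{lem:packing} and construct $p$ and $z$ by \eqref{eq:param}. Then $L=O(n\log^3n)$, and $L$ and $p$ depend only on $n$. By Lemma~\ref{lem:loops}, all loops have length $L$ and one known probability $P_0\ge2^{-O(L)}$. The number of independent sets is $P/P_0$.

By \eqref{eq:corner}, this integer can be recovered by rounding once $s_+$ and $s_-$ are known within some $\xi=2^{-O(L)}$. We choose the remaining parameters in order.
\begin{enumerate}
\item Take $T=O(L)$ so that the error in Lemma~\ref{lem:corner}(3) is at most $\xi/2$.
\item The states reachable within $T$ slots have a common denominator $K=2^{O(L)}$. Take a power of two $h=2^{-O(L)}$ below $\min\{1/K,1/8\}$. It now suffices to know $\Phi$ at $z-h$, $z$ and $z+h$ within $\xi h/4$.
\item By \eqref{eq:range}, Lemma~\ref{lem:linear} applies at these points with $p_0=\delta^k/3$. Take a power of two $\sigma=2^{-O(L)}$ so that the $O(\sigma)$ term in the formula for $W$ is at most $\xi h/8$.
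\item Take $b=O(L)$ so that $2^{-b}\le\sigma\kappa\xi h/8$, and so that $\rho_0$, $\rho_1$, $x(z)$ and $x(z\pm h)$ have at most $b$ bits.
\end{enumerate}
The values of $W$ at $x(z)$ and $x(z\pm h)$, within $2^{-b}$, then determine the count. All bounds are uniform over the graph, so $\sigma$ and $b$ can be chosen from $n$ alone.

For $\delta<0$, apply this construction to the environment of Lemma~\ref{lem:negative}. There $\bar v=\delta^2/(1-\delta^2)<1/8$, so each of the three beliefs satisfies $x-g\ge3\kappa/4$. By \eqref{eq:bayes}, $x-B_0(x)=\kappa(1+O(\sigma))$. For small $\sigma$ this gives $B_0(x)\ge2g-x$, and the two indices agree.
\end{IEEEproof}

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{cn}$. Counting the independent sets of a graph is \#P-hard \cite{Valiant}. Under rETH, no randomized algorithm counts them in time $2^{o(m)}$, where $m$ is the number of edges \cite[Theorem 1.2]{Dell}.

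\begin{corollary}
\label{cor}
In every environment of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item The index problem is \#P-hard under Turing reductions.
\item Under rETH, no randomized algorithm solves it in time $2^{o(b/\log^3b)}$.
\item Suppose that for every $b,\rho_0,\rho_1$ some circuit of size $\mathrm{poly}(b)$ solves it for all $x$. Then every \#P function has polynomial-size circuits.
\item Finding an optimal action is \#P-hard for a bandit with two arms and one play per slot, where the second arm is always available and pays a constant given in the input.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Deleting an isolated vertex halves the number of independent sets, and adding a disjoint edge triples it. So any graph with $m\ge1$ edges reduces to the form in Theorem~\ref{thm:main} with $n=O(m)$. Since $b/\log^3b=O(n)$, the first two claims follow. The third follows because the arm depends only on $n$. The bandit in the fourth claim is the subsidy problem, with $w$ the reward of the second arm. By Lemma~\ref{lem:ratio}, its optimal actions locate $W(x)$ by bisection.
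\end{IEEEproof}

\begin{remark}
In \cite{Kaza}, indices are computed offline and looked up online. The third claim applies however much offline time is spent on the arm, because the graph is encoded in the belief alone.
\end{remark}

\begin{remark}
The exponent in the second claim is optimal up to the factor $\log^3b$. Appendix~\ref{app:ratio} shows that $V_w$ is $3/2$-Lipschitz, and that $W(x)$ is the root of $w\mapsto Q_1(x)$, whose slope is at most $-1$. Hence bisection in $w$, with $O(b)$ steps of value iteration on a uniform grid of $O(2^b)$ points, solves the index problem in time $2^b\,\mathrm{poly}(b)$.
\end{remark}

\section{Bounds on the Size of the Belief Grid}
\label{sec:grid}
A grid with constant or linear interpolation represents the value function by a piecewise affine function. So does a finite set of supporting lines. We bound the number of pieces, allowing discontinuities and arbitrary breakpoints.

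\subsection{Arms with random outages}
\begin{theorem}
\label{thm:grid}
Fix an environment with random outages and $0<\delta<1/3$. There is $c>0$ such that, for all small $\epsilon$, some $\rho_0,\rho_1$ and $x\ge g$ have the following property. For $w=W(x)$, every piecewise affine function within $\epsilon$ of $V_w$ on $[g,B_1(g)]$ has at least $\epsilon^{-c}$ pieces.
\end{theorem}

\begin{IEEEproof}
Use the packing instance $F=\{0,\dots,U-1\}$, $S=\emptyset$. All $2^U$ subsets are solutions, and $L=\Theta(U)$. Let $v_I$ be the state in slot $3\Lambda$ of the loop $\omega_I$. This slot is a marker, so it is available and $v_I>z$. The last $7\Lambda$ slots of the loop give
\[
z=\delta^{7\Lambda}v_I+a(A-1)\sum_{f\in I}\delta^{\hat f}+\text{a term independent of }I.
\]
Since $\delta<1/2$, the $v_I$ are distinct. Together with $z$ they have a common denominator $K=2^{O(L)}$. Put $h=1/(3K)$. The intervals $[v_I-h,v_I+h]$ are disjoint and lie above $z$. By \eqref{eq:linear} and \eqref{eq:range}, $v_I<1/(2p)$. Since $B_1(g)=x(\bar v+1/p-1)$, the map $x(\cdot)$ sends these intervals into $[g,B_1(g)]$.

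Let $\lambda=\Phi(z)$. From $v_I$, both rules $\tau_z^\pm$ attain $H_\lambda(v_I)$. The rule $\tau_z^-$ never stops earlier than $\tau_z^+$, and it makes a further play after the remainder of $\omega_I$. Their values of $\bar M$ therefore differ by at least $(\beta\delta)^L\Pr(\omega_I)$. These values are slopes of supporting lines at $v_I$, so
\[
H_\lambda(v_I+h)-2H_\lambda(v_I)+H_\lambda(v_I-h)\ge h(\beta\delta)^L\Pr(\omega_I)\ge2^{-O(L)}.
\]

Take $w=W(x(z))$. For $z\le v\le1/p$, Lemmas~\ref{lem:ratio} and~\ref{lem:linear} give
\[
V_w(x(v))=\sup_\tau(R^\tau-wN^\tau)(x(v))=\sigma\kappa\big(H_\lambda(v)+O(\sigma)\big).
\]
For a suitable $\sigma=2^{-O(L)}$, the corresponding second differences of $V_w$ exceed $4\cdot2^{-c_1U}$, where $c_1$ is a constant. A function within $2^{-c_1U}$ of $V_w$ is then not affine on any of the $2^U$ intervals. Choosing $U=\lfloor\log_2(1/\epsilon)/c_1\rfloor$ completes the proof.
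\end{IEEEproof}

\subsection{Arms without outages}
\begin{theorem}
\label{thm:easy}
Let $0<\delta<1/3$ and $p_{00}p_{11}\le9p_{01}p_{10}$. Suppose that the arm is always available, or that its belief is reset to $g$ during outages. Then the index problem is solvable in polynomial time. Moreover, for all $\rho_0,\rho_1$, $x\ge g$ and $w=W(x)$, a function with $O(\log(1/\epsilon))$ affine pieces approximates $V_w$ within $\epsilon$ on $[g,B_1(g)]$.
\end{theorem}

\begin{IEEEproof}
Under the reset rule, $\phi_x$ never plays after an outage. This only replaces $\beta$ by $\beta\theta^1_1$ below, so assume that the arm is always available.

Let $\ell(y)$ be the log-odds of $y$ minus the log-odds of $g$. In this coordinate, the derivative of $\gamma$ at odds $o$ satisfies Birkhoff's bound \cite{Birkhoff}
\[
\frac{(p_{00}p_{11}-p_{01}p_{10})\,o}{(p_{01}+p_{11}o)(p_{00}+p_{10}o)}
\le\frac{\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}}{\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}}}\le\frac12.
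\]
Put $\bar x=B_1(g)$. A success adds $\ell(\bar x)$ to $\ell$, so $\Gamma_1(y)\le y$ for $y\ge\bar x$. If $x\ge\bar x$, the policy $\phi_x$ plays only once. Then $W(x)=\rho(x)$, and $V_w=0$ on $[g,\bar x]$.

Now let $g\le x<\bar x$. Both $\Gamma_0$ and $\Gamma_1$ map $[x,\bar x]$ into $[0,\bar x]$. Their images are disjoint, because
\[
\Gamma_0(\bar x)<\gamma(\bar x)=\Gamma_1(g)\le\Gamma_1(x).
\]
So each point has at most one preimage in $[x,\bar x]$ under the two maps together. Let $X_0=\{x\}$, and let $X_{t+1}$ consist of $x$ and the preimages of $X_t$ in $[x,\bar x]$. Then $|X_t|\le t+1$.

Let $N_t$ and $R_t$ be the contributions of the first $t$ slots to $N^{\phi_x}$ and $R^{\phi_x}$. On $[x,\bar x]$ we have $N_0=0$ and
\[
N_{t+1}(y)=1+\beta\sum_{i:\,\Gamma_i(y)>x}\Pr(Z=i\mid y)\,N_t(\Gamma_i(y)).
\]
The same recursion holds for $R_t$, with $\rho(y)$ in place of $1$. If $f$ is affine, so is $\Pr(Z=i\mid y)f(\Gamma_i(y))$. By induction, $N_t$ and $R_t$ are affine on each component of $[x,\bar x]\setminus X_t$.

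Treating the points of $X_t$ as separate pieces, the recursion computes all $O(t)$ pieces exactly. The coefficients have a common denominator of $O(tb)$ bits, and each breakpoint has $O(tb)$ bits. The truncation error is $O(\beta^t)$. By Lemma~\ref{lem:ratio}, $R_t(x)/N_t(x)$ with $t=O(b)$ solves the index problem. Finally, $V_w$ vanishes on $[g,x]$ and equals $R_t-wN_t+O(\beta^t)$ on $[x,\bar x]$.
\end{IEEEproof}

\begin{remark}
Arm 2 of Experiment 0 in \cite{Kaza} has $\beta=0.99$, $p_{00}=0.45$, $p_{10}=0.4$ and $(\theta^1_1,\theta^0_1,\theta^0_0)=(0.3,0.75,0.8)$. In this environment, the index problem is \#P-hard under natural belief evolution and polynomial under the reset rule. The two update rules offered in \cite{Kaza} thus have very different costs.
\end{remark}

\section{Conclusion}
With random outages and weak positive correlation, the cost of Whittle's index cannot be made polynomial in $\log(1/\epsilon)$ unless \#P functions are computable in polynomial time. The same holds for weak negative correlation under stochastic availability. Under rETH, a plain grid method is optimal up to a factor $(\log\log(1/\epsilon))^3$ in the exponent. For positive correlation, the grid itself can require a power of $1/\epsilon$ points.

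These are worst-case bounds at high accuracy. In the hard instances the success probabilities stay away from $0$ and $1$, but their difference is a power of $\epsilon$. We do not know whether hardness persists when this difference is bounded below. Semi-deterministic availability with negative correlation also remains open.

\appendices
\section{Proof of Lemma~\ref{lem:ratio}}
\label{app:ratio}
As in \cite{Kaza,Meshram}, we obtain the threshold property from a Lipschitz bound. For convex $f$ on $[0,1]$, put $\mathcal Bf(x)=\E f(B_Z(x))$. This is a sum of perspectives of $f$, so it is convex \cite{Astrom}. By Jensen's inequality $\mathcal Bf\ge f$, with equality at $0$ and $1$. Its slopes therefore lie between $f'(0+)$ and $f'(1-)$. Thus $\mathcal B$ does not increase the Lipschitz constant of a convex function.

Value iteration from zero now shows that $V_w$ is convex and $\sigma/(1-|\delta|)$-Lipschitz. The expectations in $Q_0$ and $Q_1$ are each $\sigma|\delta|/(1-|\delta|)$-Lipschitz. Since $|\delta|<1/3$, the difference $D=Q_1-Q_0$ is strictly increasing in the belief.

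Fix $x\ge g$. If $D(x)\le0$, not playing is optimal on $[0,x]$. As $\gamma^t(x)\le x$ for all $t$, never playing is then optimal from $x$, and $V_w(x)=0$. Conversely, $V_w(x)=0$ implies $Q_1(x)\le0\le Q_0(x)$. Hence $D(x)\le0$ exactly when $R^\phi(x)\le wN^\phi(x)$ for every $\phi$. This proves the first formula, and shows that $D(x)>0$ for $w<W(x)$.

By continuity in $w$, at $w=W(x)$ we have $Q_1(x)=Q_0(x)=0$. Monotonicity of $D$ gives the stated optimal actions. In particular $\phi_x$ is optimal from $x$, with value zero, which proves the second formula. Finally, $Q_1(x)$ is a supremum of affine functions of $w$ with slopes at most $-1$. So $Q_1(x)<0\le Q_0(x)$ for $w>W(x)$.

Under the reset rule, $\gamma^\Delta$ is replaced by the constant map $g$ when $\Delta\ge2$. Every step above still applies. \hfill$\square$

\section{Proof of Lemma~\ref{lem:negative}}
\label{app:negative}
Run $\phi_x$ from $x$. We show by induction that the belief in every even slot is at least $2g-x$, and that no odd slot has a play.

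Let $y$ be the belief in an even slot after any feedback. If the arm was played, then $y\ge B_0(x)\ge2g-x$. Otherwise $y\ge2g-x$ by the induction hypothesis. Hence $\gamma(y)\le g+|\delta|(x-g)\le x$, so the next slot has no play. Also $\gamma^2(y)\ge2g-x$, which completes the induction.

Observed in even slots, the process is an arm with discount factor $\beta^2$, the squared transition matrix, and availability probabilities
\[
\hat\theta^1_1=\theta^1_1\theta^0_1+(1-\theta^1_1)\theta^0_0,\qquad
\hat\theta^0_y=\theta^0_y\theta^0_1+(1-\theta^0_y)\theta^0_0\quad(y=0,1).
\]
These lie in $(0,1)$. The policy $\phi_x$ has the same discounted reward and number of plays in both environments. Apply Lemma~\ref{lem:ratio} to each. \hfill$\square$

\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}
Run both arms along the same word, playing whenever possible. By \eqref{eq:bayes}, each feedback step changes the belief by $O(\sigma)$. Since $x_0-g=O(\sigma)$ and $\gamma$ contracts towards $g$, we have $x_t-g=O(\sigma)$ uniformly in the word and in $t$.

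Substituting this into \eqref{eq:bayes} shows that the feedback step equals $\kappa(d_t-1)+O(\sigma^2)$. This includes unavailable slots, where the step is zero. The definitions give
\[
\gamma\big(x(v)+\kappa(d-1)\big)=x\big(\delta(v+d)\big).
\]
Using the contraction again, $x_t=x(v_t)+O(\sigma^2)$ uniformly. Therefore $\rho(x_t)-p=\sigma\kappa(v_t-\bar v+O(\sigma))$.

The conditional success probabilities of the two arms differ by at most $\sigma$. So the laws of their observations up to slot $t$ differ by at most $t\sigma$ in total variation. The states $v_t$ are uniformly bounded. Summing with weights $\beta^t$ proves the first two estimates. For the last, divide by $N^\tau\ge1$ and take the supremum over $\tau$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:corner}}
\label{app:corner}
1) The function $H_\lambda$ is strictly increasing, since every $\bar M^\tau\ge1$. It vanishes at $z$, since $1\le\bar N^\tau\le1/(1-\beta)$. It satisfies the optimal stopping equation
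\[
H_\lambda(v)=v-\lambda+\E\big[\beta^{\Delta_1}\max\{H_\lambda(v_{\Delta_1}),0\}\big].
\]
It is therefore optimal to continue above $z$ and to stop below $z$, and both choices are optimal at $z$. From $z$, both rules have $\bar R^\tau(z)-\lambda\bar N^\tau=0$, so they attain $\Phi(z)$.

2) Started from $z$, the two rules agree unless the history begins with a loop. At the end of a loop, $\tau_z^+$ stops and $\tau_z^-$ starts afresh. Marking their quantities with $+$ and $-$, we get
\[
\bar N^-=\bar N^++\beta^LP\,\bar N^-,\qquad \bar M^-=\bar M^++(\beta\delta)^LP\,\bar M^-.
\]
Hence $s_-(1-\delta^L\beta^LP)=s_+(1-\beta^LP)$. This gives \eqref{eq:corner} and $s_-\le s_+$. The denominator is at least $(1-\delta)s_+\ge(1-\delta)(1-\beta)$.

3) Let $v_t$ be the state along a word started from $z$. Started from $z\pm h$, the state is $v_t\pm\delta^th$. So the optimal rule $\tau^+_{z\pm h}$ stops in the first available slot $t\ge1$ with
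\[
v_t-z\le\pm h(1-\delta^t).
\]
For $t\le T$ the left side is a multiple of $1/K$. The condition thus reads $v_t\le z$ for the plus sign and $v_t<z$ for the minus sign. The rule agrees with $\tau_z^\pm$ up to slot $T$, and its slope is $s_\pm+O(\beta^T)$.

By part 1, this is the slope of a supporting line of $\Phi$ at $z\pm h$, while $s_\pm$ is the slope of a supporting line at $z$. By convexity, the slope of the chord lies between the two. \hfill$\square$

\section{Proof of Lemma~\ref{lem:packing}}
\label{app:packing}
Number the ends of the edges $0,\dots,n-1$, so that $2j$ and $2j+1$ belong to the same edge. Let $\psi$ be a permutation with one cycle for each vertex, consisting of the ends at that vertex.

Put $J=2\log_2n-1$. By the Bene\v{s} construction \cite{Benes}, we can compute in polynomial time permutations with $\psi=\psi_{J-1}\circ\dots\circ\psi_0$, where $\psi_l$ changes at most one binary digit of its argument. The location of that digit depends only on $l$ and $n$.

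Take binary variables $y_{l,i}$, with $l$ read modulo $J$, and impose
\[
y_{l,i}=y_{l+1,\psi_l(i)},\qquad y_{0,2j}\,y_{0,2j+1}=0.
\]
The first conditions say that layer $0$ determines all layers and is constant on the cycles of $\psi$. So the satisfying assignments correspond bijectively to independent sets.

Represent an assignment by its $nJ$ true \emph{literals} $(l,i,y)$, where $y\in\{0,1\}$. A set of literals represents a satisfying assignment exactly when it contains
\begin{enumerate}
\item at least one of $(l,i,0)$ and $(l,i,1)$;
\item at most one of $(l,i,0)$ and $(l,i,1)$;
\item at most one of $(l,i,y)$ and $(l+1,\psi_l(i),1-y)$;
\item at most one of $(0,2j,1)$ and $(0,2j+1,1)$.
\end{enumerate}

The \emph{type} of $(l,i,y)$ is $(l,\,y,\,i\bmod2,\,\psi_l(i)-i)$. There are $12J$ possible types. The \emph{signature} of an ordered pair of literals consists of their two types and the offset $i'-i$.

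Whether a pair occurs in one of the four families depends only on its signature. In each family the two types differ, and the first type leaves $O(1)$ choices for the rest of the signature. So there is a list of $O(J)$ signatures, each labelled ``at least'' or ``at most'', such that the constraints are exactly the pairs with a listed signature. A signature may appear once with each label. The list depends only on $n$.

For an odd prime $q$, the numbers $2qj+(j^2\bmod q)$ with $0\le j<q$ have distinct nonzero differences \cite{ET}. We can therefore number the types by distinct nonnegative integers $\chi=O(J^2)$, so that a nonzero difference determines the ordered pair of types. Place the literal $(l,i,y)$ at $2n\chi+i$, where $\chi$ is the number of its type. Let $F$ be the set of these places. Then $F\subset[0,U_0)$, where $U_0=2n(1+\max\chi)$.

The $m$th listed signature determines a difference $D_m=2n(\chi'-\chi)+(i'-i)$ with $0<|D_m|<U_0$. Offsets have absolute value below $n$, so a pair has this signature if and only if its places differ by $D_m$. Put
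\[
S=\bigcup_m\{2mU_0,\ 2mU_0+|D_m|\}.
\]
The sums $f+s$ belonging to different $m$ lie in disjoint intervals. For each $m$, an integer has at most two representations. Those with two correspond exactly to the pairs with the $m$th signature.

Give capacity $2$ to the doubly represented integers whose label is ``at least''. Give capacity $1$ to all other points of $F+S$. At a doubly represented integer, the condition $C-c_I\in\{0,1\}$ is the required constraint. At a singly represented integer it always holds. The size is $O(JU_0)=O(n\log^3n)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:loops}}
\label{app:loops}
\emph{Step 1: the words and their probabilities.}
Outages occupy residues in $[r,k)$ modulo $k$. They therefore avoid the markers and are separated by plays. The other successes lie in block $6$ and are congruent to $r+k$ modulo $2k$, while the outages in that block occupy residues in $[r,k)$ modulo $2k$. So $\omega_I$ is well defined. It begins with a marker, and it determines $I$.

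The word has $n_1=L/k+|I|$ successes, $n_2=\sum_i\hat C(i)-|I||\hat S|$ outages, and $n_0=L-n_1-T_0n_2$ failures. Its probability is
\[
p^{n_1}(1-p)^{n_0}(\theta^1_1)^{n_0+n_1-n_2}\big((1-\theta^1_1)\theta'\big)^{n_2},
\]
where $\theta'=\theta^0_0$ in the stochastic model and $\theta'=1$ otherwise. By \eqref{eq:range}, this is at least $2^{-O(L)}$.

\emph{Step 2: each $\omega_I$ is a loop.}
Write $v_t=v_t^*+\zeta_t$, where $v_t^*$ starts from $v_*$ and is driven by the markers alone. Then $v_t^*=v_*$ when $k$ divides $t$. Otherwise $v_t^*\ge v_*/\delta>z$. The remainder $\zeta_t$ is positive, with $\zeta_0=\zeta$ and
\[
\zeta_L=\delta^L\zeta+a\sum_{i=1}^L\hat c_I(i)\delta^i+a\sum_{i=1}^L\big(\hat C(i)-\hat c_I(i)\big)\delta^i=\zeta.
\]
So $v_L=z$, and it remains to check that $\zeta_t>\zeta$ for $k\le t<L$.

Position $L-r$, which is slot $r$, is unavailable. For $k\le t\le4\Lambda$ this gives $\zeta_t\ge\delta^{4\Lambda}>\zeta$. From slot $4\Lambda$ on, the word has only markers and failures. Hence $\zeta_t=\delta^{t-L}\zeta>\zeta$ for $4\Lambda\le t<L$.

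\emph{Step 3: an equation for an arbitrary loop.}
Take a loop of length $\ell$ and repeat it periodically into the past. Let $\alpha_j=1$ if position $j+k$ holds a success. Let $o_i=1$ if an outage occupies positions $i,\dots,i+T_0-1$. For all other integer indices, set these variables to zero. Since the loop returns to $z$,
\[
\frac za=\sum_i\delta^i\Big(o_i+\sum_{s\in\hat S}\alpha_{i-s}\Big).
\]
Let $\alpha^*$ be the indicator of $\{0,k,2k,\dots\}$. Extend $\hat C$ with period $L$ to all $i\ge1$, and by zero to $i\le0$. Subtracting the expression for $z/a$ given by \eqref{eq:param}, we obtain
\begin{equation}
\sum_ie_i\delta^i=0,\qquad e_i=o_i-\hat C(i)+\sum_{s\in\hat S}(\alpha_{i-s}-\alpha^*_{i-s}).
\label{eq:zero}
\end{equation}
The $e_i$ are integers. They vanish for $i\le-k$, and $|e_i|\le|\hat S|+2\le\Lambda$.

Let $m$ be the least index with $e_m\ne0$, with $m=\infty$ if there is none. Congruences below are modulo $k$. All elements of $\hat S$ are multiples of $k$. We claim two facts.
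\begin{itemize}
\item[(i)] If $j<m$ and $j\not\equiv r$, then $\alpha_j=\alpha_j^*$ and $o_j=0$.
\item[(ii)] If $j+\Lambda<m$, $j\equiv r$ and $\alpha_j=1$, then $j\in\hat F+\{0,L,2L,\dots\}$.
\end{itemize}

We prove (i) by induction on $j$. It is trivial for $j\le-k$. The induction hypothesis reduces $e_j=0$ to $o_j+\alpha_j=\alpha_j^*$. If $\alpha_j^*=0$, both terms vanish. If $\alpha_j^*=1$, then either $j=0$, or $\alpha_{j-k}=1$ and position $j$ holds a success. In both cases $o_j=0$, so $\alpha_j=1$.

For (ii), note that $\alpha^*$ vanishes on this residue class. Since $0,\Lambda\in\hat S$, the equations $e_j=e_{j+\Lambda}=0$ force $\hat C(j)\ge1$ and $\hat C(j+\Lambda)\ge1$. Modulo $10$, the only consecutive blocks among $6,7,9$ are $6$ and $7$. So $j$ lies in block $6$ of its period, where the support of $\hat C$ is the translate of $\hat F$.

\emph{Step 4: there are no carries.}
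Suppose that $m<\infty$, and let $m\le i<m+\Lambda$. If $i\not\equiv r$, fact (i) gives $e_i=o_i+\alpha_i-\alpha_i^*$.

If $i\equiv r$, fact (ii) applies to every term of \eqref{eq:zero} with $s\ge3\Lambda$. These terms sum to at most $2$, because $\hat F+\hat S\subset[1,L]$ and no integer has more than two representations in $F+S$. The remaining nonnegative terms are $o_i$, $\alpha_i$ and $\alpha_{i-\Lambda}$.

Thus throughout this range $-2\le e_i\le5$, and $0\le e_i\le2$ unless $r$ divides $i$. If $e_m>0$, then \eqref{eq:small} gives
\[
\delta^{-m}\sum_ie_i\delta^i\ge1-\frac{2\delta+\Lambda\delta^\Lambda}{1-\delta}>0.
\]
If $e_m<0$, then $r$ divides $m$, so the next $r-1$ coefficients are at most $2$. Now \eqref{eq:small} gives
\[
\delta^{-m}\sum_ie_i\delta^i\le-1+\frac{2\delta+3\delta^r+\Lambda\delta^\Lambda}{1-\delta}<0.
\]
Both cases contradict \eqref{eq:zero}. Hence $m=\infty$.

\emph{Step 5: identifying the loop.}
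Let $I=\{f\in F:\alpha_{\hat f}=1\}$. By (i) and (ii), the equations $e_i=0$ give $o_i=\hat C(i)-\hat c_I(i)$ for $1\le i\le L$. So $I$ is a solution, and positions $1,\dots,L$ of the periodic word form $\omega_I$.

The recursion \eqref{eq:linear} can be run backwards uniquely from the final state $z$. The given word and $\omega_I$ are both loops. Therefore both $\ell$ and $L$ equal the least position whose slot is available and starts in state $z$. Hence $\ell=L$, and the loop is $\omega_I$. \hfill$\square$

\end{document}
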